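# An Entropy Law for the Size of Deterministic Optimality Certificates in Online POMDP Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

An online solver for a Partially Observable Markov Decision Process (POMDP) can certify its output deterministically, by keeping part of the search tree and assigning extreme values to the probability mass it leaves out. We determine how large that part must be, whatever exploration rule is used.

For every finite POMDP with at least two actions, with one node per history and the uniform reward bound, the number of nodes needed to bring the upper bound within $\varepsilon T$ of the optimal value has an exact exponential rate in the horizon $T$. We give a formula for this rate. For POMDPs with mixing transitions, and for communicating MDPs, we find the size up to a constant factor. Suppose that the value bound grows by $\bar u$ per step, that the optimal reward per step is $g<\bar u$, and that some policy earns less than $g$. Then the smallest certificate of any fixed accuracy has $\Theta(e^{\beta(\bar u-g)T})$ nodes, where $\beta$ solves an entropy-regularized Bellman equation.

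Under these assumptions and the uniform bound, optimistic sampling as in RB-POMCP needs this many iterations, within a factor $O(T)$, to tighten the upper bound. The results concern tree certificates, and do not cover solvers that share values between histories.

## 1 Introduction

Autonomous systems must often act without knowing the state of their environment, and POMDPs are the standard model for this task. Exact solutions are rarely affordable, so online solvers explore a small part of the tree of possible futures. Most of them offer asymptotic or probabilistic guarantees.

Barenboim and Indelman [1] showed that a deterministic guarantee is available when the solver can evaluate the probabilities of the model. The explored part of the tree defines a simplified POMDP, and the unexplored mass is bounded from above and below. The resulting interval contains the optimal value on every run, and can prove that an action is optimal.

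The usefulness of such a guarantee depends on how fast the interval shrinks. The analysis in [1] gives convergence in finite time, but no rate. It identifies probability coverage and the quality of the value bounds as the relevant factors, and proposes better exploration and better-informed bounds as ways to scale. Three questions remain. How large must the simplified POMDP be? Which property of the model sets this size? How much can each remedy save?

The number of likely trajectories of the optimal policy does not answer these questions, because a certificate must also rule out every other policy. A bad policy can be dismissed after few steps, but there are many bad policies. We show that this balance is set by the entropy that a randomized policy can generate per unit of lost reward.

Our contributions are the following. First, for finite POMDPs and the uniform reward bound, we relate the best certificate with $n$ nodes to a control problem with an information budget of about $\log n$ (Theorem 1). Then, for trees of histories, we prove that the size needed for an accurate upper bound has an exact exponential rate, with no ergodicity assumption (Theorem 2). Next, under a mixing assumption and two non-degeneracy conditions, we determine the size up to a constant factor (Theorem 3). This result covers trees of histories and of trajectories, informed bounds, and the certification of the optimal action. Last, under the same assumptions, we quantify what better exploration, better bounds and the merging of trajectories can save.

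## 2 Related Work

Sparse sampling [2], POMCP [3], DESPOT [4] and particle-belief methods [5] have asymptotic or probabilistic guarantees. Deterministic bounds appear in heuristic search over belief trees [6], and in point-based solvers such as HSVI [7] and SARSOP [8]. The bounds of [1] remove the need for complete beliefs, and Massas and Indelman [9] extend them to robust MDPs. Both works prove convergence as the explored support grows.

The closest analyses of certificate size give upper bounds or treat particular instances. Buşoniu and Munos [10] bound the work of optimistic planning in discounted MDPs by a near-optimality exponent, which is itself defined by counting nodes. Hsu, Lee and Rong [11] relate planning to covering numbers of belief sets. Zhang and Sandholm [12] define tree certificates for extensive-form games, and exhibit a game in which every accurate certificate is large. To our knowledge, the growth rate of the smallest certificate of a given POMDP has not been determined before.

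For deterministic search, Korf, Reid and Edelkamp [13] count the nodes below a cost threshold. With one state and no noise, our equation for $\beta$ becomes Shannon's equation for the capacity of a noiseless channel with unequal symbol costs [14]. In a stochastic problem there is no given threshold to count against, since a loose bound on one branch can be offset by a tight bound on another.

The proofs borrow several ideas.

- Thresholds on path probability underlie variable-to-fixed-length codes [15], information-spectrum methods [16] and Levin tree search [17].
- The entropy-regularized Bellman equation is that of maximum causal entropy control [18].
- The mixing condition is standard in ergodic control under partial observation [19].
- The long-run value of a finite POMDP exists by a theorem of Rosenberg, Solan and Vieille [20]. Our Lemma 2 adapts arguments of Lehrer and Sorin [21] and Renault [22] to a clock that measures entropy.
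- The counting in Lemma 1 is in the style of analyses of real-time dynamic programming [23].

## 3 Preliminaries

A finite POMDP has state, action and observation spaces $\mathcal X,\mathcal A,\mathcal Z$, models $P(x'\mid x,a)$ and $P(z\mid x')$, a prior $b_0$, and rewards $r(x,a)\in[0,1]$. We assume $|\mathcal A|\ge2$ throughout. Rewards are collected at times $0,\dots,T-1$.

The history is $H_t=(a_0,z_1,\dots,a_{t-1},z_t)$, the trajectory is $\tau_t=(x_{0:t},H_t)$, and the belief is $b_t=\mathbb P(x_t\mid H_t)$. We write $b^{az}$ for the Bayes update of $b$, and $r(b,a)=\sum_xb(x)r(x,a)$. A policy $\pi(a\mid H_t)$ may be randomized.

The largest and smallest expected rewards over $m$ steps from $b$ are $V_m(b)$ and $\underline V_m(b)$, and $V^*=V_T(b_0)$. Logarithms are natural, and $\operatorname{Ent}$ denotes Shannon entropy.

## 4 Simplified POMDPs as Certificates

We consider two search trees. In the *trajectory tree*, the node at time $t$ is $v_t=\tau_t$. In the *history tree*, it is $v_t=H_t$.

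Let $G_t$ be the reward collected before time $t$. It sums the terms $r(x_s,a_s)$ in the trajectory tree and $r(b_s,a_s)$ in the history tree, so it is a function of $v_t$.

A *certificate* is a set $\mathcal C$ of nodes of depth less than $T$. Its exit time $\sigma=\sigma(\mathcal C)\le T$ is the first $t$ with $v_t\notin\mathcal C$. Given a bound $u_t$ on the remaining value, with $u_T=0$, define

$$
\mathcal L_{\mathcal C}=\max_\pi\mathbb E^\pi[G_\sigma],\qquad 
\mathcal U_{\mathcal C}=\max_\pi\mathbb E^\pi[G_\sigma+u_\sigma]. \tag{1}
$$

Unless stated otherwise we use the *uniform bound* $u_t=T-t$, for which $\mathcal L_{\mathcal C}\le V^*\le\mathcal U_{\mathcal C}$.

On the trajectory tree, (1) gives the root bounds of [1], up to indexing and the scaling of rewards. On the history tree, it corresponds to simplifying only the observations. A simplified POMDP that keeps a subset of the states at each history has the same optimal size as a history certificate, up to a factor $|\mathcal X|$. Indeed, keeping all states at those histories only tightens the bounds.

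We study

$$
N^{\uparrow}_T(\varepsilon)=\min\{|\mathcal C|:\mathcal U_{\mathcal C}\le V^*+\varepsilon\},\qquad
N_T(\varepsilon)=\min\{|\mathcal C|:\mathcal U_{\mathcal C}-\mathcal L_{\mathcal C}\le\varepsilon\}.
$$

Both minima range over all sets, so they limit every exploration rule, even one that knows the solution. We have $N_T\ge N_T^\uparrow$, and this remains true if $\mathcal L_{\mathcal C}$ is replaced by any valid lower bound.

## 5 The Size of Deterministic Certificates

### 5.1 A Fixed Horizon

Let $K_t=t-G_t$ be the accumulated *shortfall* from the maximal reward. With the uniform bound,

$$
T-\mathcal U_{\mathcal C}=\min_\pi\mathbb E^\pi K_{\sigma(\mathcal C)}.
$$

A certificate therefore proves that every policy incurs a certain shortfall before it leaves $\mathcal C$.

Let $\mathcal C_L^\pi$ be the set of nodes of depth less than $T$ that $\pi$ reaches with probability at least $e^{-L}$. This probability includes the randomness of the actions. Define

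$$
F_T(L)=\inf_\pi\mathbb E^\pi K_{\sigma(\mathcal C_L^\pi)}.
$$

This is the least shortfall of an agent who may stop once its own path has produced more than $L$ units of information.

**Theorem 1.** *For every finite POMDP, in either tree, with the uniform bound, and for all $L\ge0$ and integers $n\ge1$,*

$$
F_T(L)-\frac{T^2e^L}{n}\ \le\ \max_{|\mathcal C|\le n}\,(T-\mathcal U_{\mathcal C})\ \le\ F_T(L)+\frac{Tn}{e^L}.
$$

*Proof.* See Appendix A.1.

The theorem removes the optimization over sets of nodes, and leaves a control problem for a single agent.

### 5.2 The Growth Rate for Arbitrary Finite POMDPs

In the history tree, an action distribution $\alpha$ at belief $b$ generates the entropy

$$
\eta(b,\alpha)=\operatorname{Ent}(\alpha)+\sum_a\alpha(a)\operatorname{Ent}(z\mid b,a).
$$

Let $S_t=\sum_{s<t}\eta(b_s,\pi(\cdot\mid H_s))$, and let $\zeta_L$ be the first time at which $S_t\ge L$. The least shortfall per unit of time, and per unit of entropy, are

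$$
\varphi(b)=\lim_{m\to\infty}\frac1m\inf_\pi\mathbb E_b^\pi K_m,\qquad
\psi(b)=\lim_{L\to\infty}\frac1L\inf_\pi\mathbb E_b^\pi K_{\zeta_L}.
$$

The first limit always exists [20]. We prove that the second exists when $\max r<1$.

**Theorem 2.** *Consider any finite POMDP, with the history tree and the uniform bound.*

1. *For every $R>0$, the limit*
$$
\chi(R)=\lim_{T\to\infty}\frac1T\max_{|\mathcal C|\le e^{RT}}(T-\mathcal U_{\mathcal C})
$$
*exists. The function $\chi$ is concave and nondecreasing.*

2. *For $0<\varepsilon<\varphi(b_0)$, the equation $\chi(R)=\varphi(b_0)-\varepsilon$ has a unique solution $R(\varepsilon)>0$, and*
$$
N_T^\uparrow(\varepsilon T)=e^{R(\varepsilon)T+o(T)}.
$$

3. *If $\lambda=1-\max r>0$, then*
$$
\chi(R)=\inf_{\pi,\zeta}\ \mathbb E^\pi\min\{\varphi(b_\zeta),\,R\,\psi(b_\zeta)\}, \tag{2}
$$
*where $\zeta$ ranges over bounded stopping times of the history. In this case also $N_T^\uparrow(\varepsilon)\le N_T(\varepsilon)\le N_T^\uparrow(\lambda\varepsilon)$ for all $\varepsilon>0$.*

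*Proof.* See Appendix A.2.

When $\max r=1$, one obtains $\chi$ from (2) by adding a constant to the shortfall of each step and letting it tend to zero.

Equation (2) describes the policies that are hardest to rule out. Such a policy first steers the belief for a short time. It then either plays optimally until the horizon, or generates entropy as cheaply as possible until the certificate runs out of nodes.

### 5.3 A Sharp Law for Mixing POMDPs

We now replace the error $e^{o(T)}$ by a constant factor, and allow informed bounds.

**Assumption M.** One of the following holds.

- **(a)** There is $\rho\in(0,1)$ with $P(x'\mid x,a)\ge\rho P(x'\mid y,a)$ for all $x,y,x',a$. The observation model is arbitrary.
- **(b)** The state is fully observed, $b_0$ is a point mass, and every state can be reached from every other state under some policy.

Case (a) includes every model with positive transition probabilities. In case (b), all beliefs below are point masses.

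Let $h(b,a)$ be the entropy of one step of the tree:

$$
h(b,a)=\begin{cases}\operatorname{Ent}(z\mid b,a)&\text{in the history tree,}\\[2pt] \sum_xb(x)\operatorname{Ent}(x',z\mid x,a)&\text{in the trajectory tree.}\end{cases}
$$

For $\beta\ge0$, set $W_0=0$ and

$$
W_{m+1}(b)=\log\sum_a\exp\Big\{\beta r(b,a)+h(b,a)+\sum_zP(z\mid b,a)W_m(b^{az})\Big\}. \tag{3}
$$

Under Assumption M, the ratios $V_m/m$, $\underline V_m/m$ and $W_m/m$ converge to constants $g$, $\underline g$ and $\Lambda(\beta)$, with error $O(1/m)$ (Lemma 3).

The bound $u_t$ may now depend on $x_t$ in the trajectory tree, or on $b_t$ in the history tree. We require it to be valid, meaning that (1) is an upper bound on the optimal value from every starting belief and time. It has *slope* $\bar u$ if $|u_t-\bar u(T-t)|$ is bounded uniformly in $t$ and $T$. The uniform bound has slope 1. The value function of the underlying MDP has the optimal reward rate of that MDP as its slope.

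**Theorem 3.** *Consider a finite POMDP that satisfies Assumption M, either tree, and a valid bound of slope $\bar u$. Suppose that $\underline g<g<\bar u$. Then*

$$
\Lambda(\beta)=\beta\bar u \tag{4}
$$

*has a unique solution $\beta>0$. Put $R^\star=\beta(\bar u-g)$. There is a constant $C$, independent of $T$, $b_0$, $n$ and $\varepsilon$, for which the following hold.*

1. *For every $n\ge1$,*
$$
\Big|\min_{|\mathcal C|\le n}\mathcal U_{\mathcal C}-V^*-\max\Big\{0,\ (\bar u-g)T-\frac{\log n}{\beta}\Big\}\Big|\le C.
$$

2. *For every $0<\varepsilon\le1$,*
$$
C^{-1}e^{R^\star T}-1\ \le\ N^\uparrow_T(\varepsilon)\ \le\ N_T(\varepsilon)\ \le\ C\varepsilon^{-C}e^{R^\star T}.
$$

3. *Let $\mathcal L_{\mathcal C}(a)$ and $\mathcal U_{\mathcal C}(a)$ denote (1) with the first action fixed to $a$. Any certificate with $\mathcal L_{\mathcal C}(a^*)\ge\mathcal U_{\mathcal C}(a)$ for all $a\ne a^*$ has at least $C^{-1}e^{R^\star T}-1$ nodes. If the optimal value of $a^*$ exceeds that of every other first action by at least $\varepsilon\in(0,1]$, then $C\varepsilon^{-C}e^{R^\star T}$ nodes suffice.*

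*Proof.* See Appendix A.3.

Part 1 describes the whole anytime curve. The best upper bound falls logarithmically in the number of nodes, with slope $1/\beta$, until it is within a constant of the optimal value. Part 3 gives the cost of the early stopping criterion of [1].

The proof encodes paths using the policy defined by (3). At the solution of (4), *every* policy spends on average $\beta$ units of code length per unit of reward lost relative to $\bar u$. This gives the lower bound, and suggests keeping all nodes with short codewords.

That choice alone is not enough for a constant factor, because code lengths fluctuate by order $\sqrt T$. We therefore give an extra allowance to paths whose regret has stayed small for a long time. These paths are rare enough that the allowance multiplies the size only by a constant.

### 5.4 Impact of Informed Bounds and of Merging

**Corollary 1.** *Assume the hypotheses of Theorem 3.*

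1. *The rate $R^\star$ depends on the value bound only through its slope, and is nondecreasing in the slope. For every $\bar u>g$,*
$$
R^\star\ge\limsup_{T\to\infty}\frac1T\operatorname{Ent}^{\pi_T^*}(v_T\mid v_0),
$$
*where $\pi^*_T$ is any optimal policy for horizon $T$.*

2. *If $|\mathcal X|\ge2$ and all transition and observation probabilities are positive, then $R^\star$ is strictly smaller for the history tree than for the trajectory tree.*

*Proof.* See Appendix A.4.

Thus a correction of bounded size to the value bound saves at most a constant factor. A better slope can reduce the rate, but not below the entropy rate of the optimal policy while the slope exceeds $g$. For positive models, merging the trajectories that share a history and a current state saves an exponential factor.

## 6 Algorithms

The following procedure needs no knowledge of $\beta$.

> **Optimistic sampling.** Start with $\mathcal C_0=\emptyset$. At iteration $j$:
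> 1. Choose a deterministic policy $\pi_j$ that attains $\mathcal U_{\mathcal C_{j-1}}$.
> 2. Sample a path from the model under $\pi_j$.
> 3. If the path leaves $\mathcal C_{j-1}$ before time $T$, add its first node outside $\mathcal C_{j-1}$. Further nodes may be added, up to $T$ in total.

On the trajectory tree, this is the exploration rule of RB-POMCP [1], without its pruning and stopping tests. On the history tree, each new node also needs one Bayes update.

**Corollary 2.** *Use the uniform bound, in either tree. For every finite POMDP and $\varepsilon,\delta>0$, optimistic sampling satisfies $\mathbb E\,\mathcal U_{\mathcal C_k}\le V^*+\varepsilon+\delta$ once $k\ge TN_T^\uparrow(\varepsilon)/\delta$.*

*Under the hypotheses of Theorem 3 and for fixed $\varepsilon$, the number of iterations needed for $\mathbb E\,\mathcal U_{\mathcal C_k}\le V^*+\varepsilon$ is between $\Omega(e^{R^\star T}/T)$ and $O(Te^{R^\star T})$.*

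*Proof.* See Appendix A.4.

No other exploration rule can therefore improve the exponential rate for the upper bound.

## 7 A Worked Example

At each step the state is a fresh uniform bit, and the sensor reports it correctly with probability $2/3$. The agent guesses the bit and earns 1 when it is right. Here $g=2/3$ and $\underline g=1/3$. Both the uniform bound and the MDP bound have slope 1.

The entropy $h$ is constant, and (3) gives $\Lambda(\beta)=h+\log(e^{\beta/3}+e^{2\beta/3})$. By (4), the base $y=e^{R^\star}=e^{\beta/3}$ solves $y^2=e^h(y+1)$. The table lists the growth factor per step.

| Tree | Typical paths of the optimal policy, $e^h$ | Smallest certificate, $y$ | Full tree |
|---|---|---|---|
| Histories | $2$ | $1+\sqrt3\approx2.73$ | $4$ |
| Trajectories | $3\cdot2^{1/3}\approx3.78$ | $\approx4.60$ | $8$ |

The smallest history certificate of fixed accuracy has $\Theta((1+\sqrt3)^T)$ nodes. The smallest trajectory certificate is exponentially larger than the entire history tree.

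## 8 Discussion and Future Work

The results apply to certificates of the form (1). They do not constrain point-based solvers, which share values between histories. The constant in Theorem 3 depends on the model and on the value bound, and may be large when mixing is slow. We report no experiments on how early the law becomes accurate.

Theorem 2 treats the history tree only. Whether the rate exists for the trajectory tree without Assumption M remains open, because the information spent along a trajectory is hidden from the agent. We have also not determined the rate for exact certificates, or the exact rate for a two-sided gap proportional to $T$.

## 9 Conclusions

The cost of a deterministic tree certificate is governed by a trade-off between entropy and reward. With the history tree and the uniform bound, this trade-off gives the exact growth rate for the upper bound in every finite POMDP. Under the mixing and non-degeneracy assumptions, one entropy-regularized Bellman equation gives the size of the smallest certificate up to a constant factor.

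## Appendix A: Mathematical Analysis

Below, $C$ and $O(1)$ denote constants that may change from line to line. They never depend on the horizon, the belief or the policy.

### A.1 Theorem 1

Run optimistic sampling for $k$ iterations, and draw $j$ uniformly from $\{1,\dots,k\}$. Averaging over the run and over $j$ makes $\pi_j$ a mixture of deterministic policies. By perfect recall, some randomized policy $\bar\pi$ induces the same law on trajectories.

**Lemma 1.** *With the uniform bound, every fixed certificate $\mathcal B$ satisfies*

$$
\mathbb E[T-\mathcal U_{\mathcal C_k}]\ge\mathbb E^{\bar\pi}K_{\sigma(\mathcal B)}-T|\mathcal B|/k.
$$

*Proof.* The shortfall $K_t$ is nondecreasing and lies in $[0,T]$. On the path of iteration $j$, continued to the horizon under $\pi_j$,

$$
K_{\sigma(\mathcal C_{j-1})}\ge K_{\sigma(\mathcal B)}-T\,\mathbf 1\{\sigma(\mathcal C_{j-1})<\sigma(\mathcal B)\}.
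$$

When the indicator is 1, a new node of $\mathcal B$ is added. This happens at most $|\mathcal B|$ times in the run. The left side has expectation $\mathbb E[T-\mathcal U_{\mathcal C_{j-1}}]$, which is at most $\mathbb E[T-\mathcal U_{\mathcal C_k}]$. Average over $j$. ∎

For the first inequality of Theorem 1, take $k=n$ and add at most one node per iteration. Apply Lemma 1 to $\mathcal B=\mathcal C_L^{\bar\pi}$, which has at most $e^L$ nodes at each of $T$ depths. This gives $\mathbb E[T-\mathcal U_{\mathcal C_n}]\ge F_T(L)-T^2e^L/n$, so some run attains this bound.

For the second inequality, fix $\mathcal C$ with $|\mathcal C|\le n$ and any policy $\pi$. If $\sigma(\mathcal C_L^\pi)<\sigma(\mathcal C)$, the path visits a node of $\mathcal C$ whose probability is below $e^{-L}$. This event has probability at most $ne^{-L}$. Hence

$$
T-\mathcal U_{\mathcal C}\le\mathbb E^\pi K_{\sigma(\mathcal C)}\le\mathbb E^\pi K_{\sigma(\mathcal C_L^\pi)}+Tne^{-L}.
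$$

Take the infimum over $\pi$. ∎

### A.2 Theorem 2

We first let $K_t$ accumulate an arbitrary cost $c(x,a)\in[\lambda,2]$, where $\lambda>0$. Constants may depend on $\lambda$.

A *clock* is either the entropy $\eta(b,\alpha)$ of Section 5.2 or the constant $\eta\equiv1$. Each clock is continuous and lies in $[0,D]$ for some $D$. It is at least $\log2$ when $\alpha$ is uniform. For either clock, define $S_t$ and $\zeta_L$ as before, and put

$$
\Psi(b,L)=\inf_\pi\mathbb E_b^\pi K_{\zeta_L}.
$$

**Lemma 2.** *For either clock, $\Psi(b,L)/L$ converges uniformly in $b$ to a bounded function $f\ge0$. The process $f(b_t)$ is a submartingale under every policy. For every $\delta>0$ there is a bounded function $w$ such that, for all $b$ and $\alpha$,*

$$
c(b,\alpha)+\mathbb E[w(b')\mid b,\alpha]-w(b)\ge(f(b)-\delta)\,\eta(b,\alpha). \tag{5}
$$

Here $b'$ is the next belief. The two clocks give $f=\psi$ and $f=\varphi$.

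*Proof.* Playing uniformly after time $\zeta_L$ shows that

$$
0\le\Psi(b,L+s)-\Psi(b,L)\le C(s+1),\qquad\Psi(b,0)=0. \tag{6}
$$

*Continuity in the belief.* Let $L\ge1$ and $\Delta=\|b-\tilde b\|_1$. Choose $\pi$ within 1 of optimal for $\Psi(b,L)$. Since $c\ge\lambda$, we have $\mathbb E_b^\pi\zeta_L\le CL$.

Fix $M\ge1$ and let $m=\lceil ML\rceil$. Starting from $\tilde b$, follow $\pi$ until $\zeta=\zeta_L\wedge m$, and then play uniformly. Here $\zeta_L$ is computed from the prior $b$, with beliefs defined arbitrarily on histories that are impossible under $b$.

The expected cost up to $\zeta$ is linear in the prior, so it changes by at most $2m\Delta$. At time $\zeta$, the clock started from $\tilde b$ falls short of $L$ by at most

$$
L\,\mathbf 1\{\zeta_L>m\}+\sum_{t<m}|\eta(b_t,\alpha_t)-\eta(\tilde b_t,\alpha_t)|,\qquad \alpha_t=\pi(\cdot\mid H_t).
$$

Under $\pi$, the two laws of $(H_t,x_t)$ are within $\Delta$ in $\ell_1$. Therefore $\mathbb P_{\tilde b}(\zeta_L>m)\le C/M+\Delta$ and $\mathbb E_{\tilde b}\|b_t-\tilde b_t\|_1\le2\Delta$.

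Let $\omega_\eta$ be a concave modulus of continuity of $\eta$. Paying for the remaining clock by uniform play gives

$$
|\Psi(b,L)-\Psi(\tilde b,L)|\le L\,\omega(\Delta)+C,\qquad
\omega(\Delta)=C\inf_{M\ge1}\Big\{\frac1M+M\Delta+M\omega_\eta(2\Delta)\Big\}. \tag{7}
$$

The function $\omega$ is concave and tends to 0 as $\Delta\to0$.

*Convergence.* Fix $b$ and $\delta>0$, and let $v=\liminf_L\Psi(b,L)/L$. Choose integers $L_j\to\infty$ and policies for which the functions $k_j(s)=\mathbb EK_{\zeta_s}$ satisfy $k_j(L_j)\le(v+\delta)L_j$.

Let $s_j\in\{0,\dots,L_j\}$ maximize $k_j(s)-(v+2\delta)s$. Comparison with $s=0$ gives $(v+2\delta)s_j\le(v+\delta)L_j$, so $L_j-s_j\to\infty$.

Let $\mu_j$ be the law of the belief at time $\zeta_{s_j}$. The clock overshoots by at most $D$. Hence, for integers $n$ with $D+1\le n\le L_j-s_j$,

$$
\int\Psi(\cdot,n-D)\,d\mu_j\le k_j(s_j+n)-k_j(s_j)\le(v+2\delta)n.
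$$

By compactness of the simplex, pass to a subsequence along which $\mu_j$ converges in the Wasserstein distance $d_W$. Fix $i$ such that $\omega(d_W(\mu_i,\mu_j))\le\delta$ for all later $j$. By (7) and Jensen's inequality,

$$
\int\Psi(\cdot,n-D)\,d\mu_i\le(v+3\delta)n+C\qquad\text{for every }n\ge D+1.
$$

Following the $i$-th policy until $\zeta_{s_i}$ therefore shows that $\Psi(b,n-D)\le k_i(s_i)+(v+3\delta)n+C$. With (6), the upper limit of $\Psi(b,L)/L$ is at most $v+3\delta$. Thus the limit $f(b)$ exists, and (7) makes the convergence uniform.

*The remaining claims.* Taking one step with $\alpha$ gives

$$
\Psi(b,s+\eta(b,\alpha))\le c(b,\alpha)+\mathbb E[\Psi(b',s)\mid b,\alpha]. \tag{8}
$$

Dividing by $s$ and letting $s\to\infty$ gives the submartingale property.

Now put $w(b)=\frac1n\int_0^n\Psi(b,s)\,ds$ and average (8) over $s\in[0,n]$. By (6), the left side becomes at least $w(b)+\eta(b,\alpha)(\Psi(b,n)-C)/n$. For large $n$ this is (5). ∎

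*Proof of Theorem 2.* From now on $S_t$ and $\zeta_L$ refer to the entropy clock. Put

$$
\tilde F_T(L)=\inf_\pi\mathbb E^\pi K_{\zeta_L\wedge T},\qquad
X(b;p,q)=\inf_{\pi,\zeta}\mathbb E_b^\pi\min\{p\varphi(b_\zeta),q\psi(b_\zeta)\},
$$

where $\zeta$ is a bounded stopping time. Set $X=0$ if $p\le0$ or $q\le0$. Steps 1 and 2 prove that

$$
\tilde F_T(RT)/T\to X(b_0;1,R). \tag{9}
$$

**Step 1: the upper bound in (9).** Follow any policy until a bounded time $\zeta$. Then minimize either the cost of the next $T$ steps or the cost of the next $RT$ units of entropy, whichever is smaller. Apply Lemma 2.

**Step 2: the lower bound in (9).** For fixed $(p,q)$, the process $X(b_t;p,q)$ is a submartingale under every policy, by concatenation of policies. The function $X$ is also monotone and homogeneous in $(p,q)$, and $X(b;p,q)\le\min\{p\varphi(b),q\psi(b)\}$ for $p,q>0$. It follows that, for $p,q>0$ and $m,s\ge0$,

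$$
X(b;p,q)\le X(b;p-m,q-s)+\max\{m\varphi(b),s\psi(b)\}. \tag{10}
$$

To see this, let $\theta=\max\{m/p,s/q\}$. The first term on the right is at least $(1-\theta)X(b;p,q)$, and the second is at least $\theta X(b;p,q)$.

Fix a policy, extended arbitrarily beyond $T$, and cut time into blocks of length $m$. Let $\Delta K_j$ and $\Delta S_j$ be the increments over block $j$, and let $\hat b_j$ be the belief at its end. Put

$$
Y_j=\max\{m\varphi(\hat b_j),\ \Delta S_j\,\psi(\hat b_j)\}.
$$

Consider $X(b_t;T-t,RT-S_t)$ at the start of each block. It vanishes once $t\ge\zeta_{RT}\wedge T$. For each earlier block, first apply the submartingale property with both budgets held fixed, and then apply (10) at $\hat b_j$. Summing gives

$$
TX(b_0;1,R)\le\mathbb EK_{\zeta_{RT}\wedge T}+2m+\sum_{0\le j<T/m}\mathbb E(Y_j-\Delta K_j)^+. \tag{11}
$$

Now sum (5) over block $j$, for each clock. The left side equals $\Delta K_j$, plus a bounded telescoping term, plus $m$ bounded martingale differences. On the right side, replace $f(b_t)$ by $f(\hat b_j)$. With a constant $C_\delta$ depending on $\delta$, this yields

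$$
\mathbb E(Y_j-\Delta K_j)^+\le C\delta m+C_\delta\sqrt m+Cm\sum_{f\in\{\varphi,\psi\}}\ \sum_{t\in\text{block }j}\mathbb E|f(b_{t+1})-f(b_t)|.
$$

Since $f(b_t)$ is a nonnegative submartingale,

$$
\mathbb E(f(b_{t+1})-f(b_t))^2\le\mathbb Ef(b_{t+1})^2-\mathbb Ef(b_t)^2.
$$

These terms sum to $O(1)$. By Cauchy–Schwarz, the expected absolute increments over all blocks sum to $O(\sqrt{T+m})$. For $T\ge m$, the sum in (11) is thus at most

$$
C\delta T+C_\delta T/\sqrt m+Cm\sqrt T,
$$

uniformly over policies. Let $T\to\infty$, then $m\to\infty$, then $\delta\to0$. This proves (9).

**Step 3: arbitrary rewards.** Take $c=1-r$. If $\max r<1$, then (9) applies directly. Otherwise apply it to $c+\lambda$, which changes $\tilde F_T/T$ by at most $\lambda$, and let $\lambda\to0$.

In both cases $\tilde F_T(RT)/T$ has a limit $\chi(R)$. The functions $X(b_0;1,\cdot)$ are concave and nondecreasing, so $\chi$ is too. In particular, $\chi$ is continuous on $(0,\infty)$. Uniform play shows that $\chi(R)\le R/\log2$.

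**Step 4: from entropy to certificates.** For any $\pi$, the process $-\log\mathbb P^\pi(H_t)-S_t$ is a martingale. Its increments have conditional variance bounded in terms of $|\mathcal A||\mathcal Z|$. By Kolmogorov's inequality, its absolute value stays below $\delta T$ up to time $T$, except with probability $C/(\delta^2T)$. Therefore

$$
\tilde F_T(L-\delta T)-C/\delta^2\le F_T(L)\le\tilde F_T(L+\delta T)+C/\delta^2,
$$

and so $F_T(RT)/T\to\chi(R)$. Apply Theorem 1 with $n=\lfloor e^{RT}\rfloor$ and $L=(R\pm\delta)T$, and let $\delta\to0$. This proves part 1 and equation (2).

For $R>\log(|\mathcal A||\mathcal Z|)$ the full tree is allowed, so $\chi(R)=\varphi(b_0)$. By concavity, $\chi$ increases strictly from 0 until it reaches this value. Since $T-V^*=T\varphi(b_0)+o(T)$, part 2 follows.

**Step 5: the two-sided gap.** Let $\lambda=1-\max r>0$, and let $\pi^*$ be optimal. Put $U=\mathbb E^{\pi^*}[G_\sigma+T-\sigma]$. Then

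$$
U-V^*\ge\lambda\,\mathbb E^{\pi^*}[T-\sigma],\qquad \mathcal L_{\mathcal C}\ge U-\mathbb E^{\pi^*}[T-\sigma].
$$

Hence $\mathcal U_{\mathcal C}-\mathcal L_{\mathcal C}\le(\mathcal U_{\mathcal C}-U)+(U-V^*)/\lambda\le(\mathcal U_{\mathcal C}-V^*)/\lambda$. This completes part 3. ∎

### A.3 Theorem 3

Recall that $\log\sum_ae^{y_a}=\max_\alpha\{\sum_a\alpha(a)y_a+\operatorname{Ent}(\alpha)\}$. Backward induction and the chain rule for entropy therefore give

$$
W_m(b)=\max_\pi\big\{\beta\,\mathbb E_b^\pi G_m+\operatorname{Ent}_b^\pi(v_m\mid v_0)\big\}. \tag{12}
$$

**Lemma 3.** *Under Assumption M, for each $\beta\ge0$, uniformly in $b$ and $m$,*

$$
V_m(b)=mg+O(1),\qquad\underline V_m(b)=m\underline g+O(1),\qquad W_m(b)=m\Lambda(\beta)+O(1).
$$

*Proof.* Let $f_m$ be one of $V_m$, $-\underline V_m$ and $W_m$. Its recursion is monotone and commutes with adding constants. Thus $\max f_m$ is subadditive in $m$, and $\min f_m$ is superadditive. By Fekete's lemma, it suffices to bound $\operatorname{sp}f_m=\max f_m-\min f_m$.

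In case (b), any state can be reached from any other in bounded expected time. Each step contributes a bounded amount to the objective, so the span is bounded.

In case (a), let $\nu$ be a distribution of the next state, and let $\hat f_m(\nu)$ be the expectation of $f_m$ at the posterior after one observation. We claim that

$$
\hat f_m(\rho\nu+(1-\rho)\nu')\le\rho\hat f_m(\nu)+(1-\rho)\hat f_m(\nu')+C. \tag{13}
$$

For $V_m$, for $-\underline V_m$, and for $W_m$ in the trajectory tree, $\hat f_m$ is a maximum of linear functions of $\nu$. Then (13) holds with $C=0$.

For $W_m$ in the history tree, add to $\hat f_m$ the entropy of that first observation, which lies in $[0,\log|\mathcal Z|]$. By (12), the result is a maximum over policies of a linear term plus the entropy of a law that is linear in $\nu$. The entropy of a mixture of two laws exceeds their average entropy by at most $\log2$. This proves (13).

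Write $bP_a$ for the distribution of the next state. For any beliefs $b,b'$, Assumption M gives $bP_a=\rho\,b'P_a+(1-\rho)\nu'$ for some distribution $\nu'$. By (13),

$$
\hat f_m(bP_a)-\hat f_m(b'P_a)\le(1-\rho)\operatorname{sp}f_m+C.
$$

Hence $\operatorname{sp}f_{m+1}\le(1-\rho)\operatorname{sp}f_m+C$, and the span is bounded. ∎

By (12), $\Lambda(0)\ge\log2$, and $0\le\Lambda(\beta')-\Lambda(\beta)\le(\beta'-\beta)g$ for $\beta'>\beta$. Since $g<\bar u$, equation (4) has a unique positive solution. Fix this $\beta$, and put $d=\bar u-g$.

Define the policy

$$
q_t(a\mid b)=\exp\Big\{\beta r(b,a)+h(b,a)+\sum_zP(z\mid b,a)W_{T-t-1}(b^{az})-W_{T-t}(b)\Big\}.
$$

By Lemma 3, each action has probability at least a constant $q_0>0$. Define the *code length* and the *regret* of a node by

$$
I_t=-\log\mathbb P^q(v_t\mid v_0),\qquad
\Gamma_t=\sum_{i<t}\Big(V_{T-i}(b_i)-r(b_i,a_i)-\mathbb E[V_{T-i-1}(b_{i+1})\mid H_i,a_i]\Big).
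$$

The regret is a function of $H_t$, with bounded nonnegative increments.

The increments of $I_t$ are also bounded. Positive entries of the model are bounded away from zero, and in case (a) we have $P(z\mid b,a)\ge\rho\max_xP(z\mid x,a)$.

**Lemma 4.** *Under any policy there are martingales $A_t$ and $B_t$ for the filtration of the nodes, with mean zero and with initial values and increments bounded by $C$, such that*

$$
A_T=G_T+\Gamma_T-V^*,\qquad A_t=G_t+\Gamma_t-gt+O(1),\qquad B_t=I_t+\beta(G_t-\bar ut)+O(1).
$$

*Proof.* Let $\xi_t$ be the increment from time $t$ to $t+1$ of either of the processes

$$
G_t+\Gamma_t+V_{T-t}(b_t),\qquad I_t+\beta G_t+W_{T-t}(b_t).
$$

In both cases $\xi_t$ is bounded and $\mathbb E[\xi_t\mid H_t,a_t]=0$. For the second process, this follows from

$$
\mathbb E[I_{t+1}-I_t\mid H_t,a_t]=h(b_t,a_t)-\log q_t(a_t\mid b_t).
$$

Define $A_t$ and $B_t$, respectively, as $\mathbb E[\sum_{i<T}\xi_i\mid v_t]$. By Lemma 3 and (4), all the claims follow once we bound

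$$
D_t=\mathbb E\Big[\sum_{i\ge t}\xi_i\ \Big|\ v_t\Big].
$$

In the history tree, and in case (b), $D_t=0$.

In the remaining case, $D_t$ is a function of $(H_t,x_t)$. Fix $H_t$ and $a_t=a$, and let $f(x')$ be the expectation of $D_{t+1}$ given also $x_{t+1}=x'$. By the tower property, $f$ has mean zero under $b_tP_a$. The measure $P(\cdot\mid x_t,a)-\rho\,b_tP_a$ is nonnegative and has mass $1-\rho$. Consequently

$$
\max|D_t|\le C+(1-\rho)\max|D_{t+1}|.
$$

Since $D_T=0$, we obtain $|D_t|\le C/\rho$. ∎

**The lower bound.** Fix $\mathcal C$ and follow $q$. The exit node is a root or a child of a node of $\mathcal C$, so it takes at most $C(|\mathcal C|+1)$ values. Hence

$$
\mathbb E^qI_\sigma=\operatorname{Ent}^q(v_\sigma\mid v_0)\le\log(|\mathcal C|+1)+C.
$$

Optional stopping gives $\mathbb E^qB_\sigma=0$, and $V^*=gT+O(1)$. Therefore

$$
\mathcal U_{\mathcal C}-V^*\ge dT-\frac{\log(|\mathcal C|+1)}{\beta}-C. \tag{14}
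$$

The same bound holds for $\mathcal U_{\mathcal C}(a)$, for each action $a$. To see this, play $a$ first and then follow $q$. The code length then exceeds the negative log-probability of the path, given $v_0$, by at most $\log(1/q_0)$.

**The upper bound.** We show that for all $\theta,s\ge0$ there is a certificate with

$$
|\mathcal C|\le Ce^{(\beta+1)s}e^{\beta(dT-\theta)},\qquad \mathcal U_{\mathcal C}-V^*\le\theta+Ce^{-s/C}. \tag{15}
$$

When $\theta=0$, it also satisfies $V^*-\mathcal L_{\mathcal C}\le Ce^{-s/C}$.

*Step 1: small regret is rare under $q$.* From any history $H_t$ with $t+m\le T$, consider a deterministic policy that attains $\underline V_m(b_t)$. By Lemma 3, its expected regret over these $m$ steps is at least $m(g-\underline g)-C$. Fix $m$ so that this is at least 1.

Under $q$, each continuation has at least $q_0^m$ times its probability under that policy. Thus $\mathbb E^q[\Gamma_{t+m}-\Gamma_t\mid H_t]\ge q_0^m$.

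This increment is nonnegative and bounded, so $\mathbb E^q[e^{-(\Gamma_{t+m}-\Gamma_t)}\mid H_t]$ is bounded away from 1. Iterating, there is $\gamma>0$ with

$$
\mathbb E^q[e^{-\Gamma_t}\mid v_0]\le Ce^{-3\gamma t}. \tag{16}
$$

The conditioning on $v_0$ is harmless. In case (a), conditioning on $x_0$ multiplies the probability of a history by at most $1/\rho$.

*Step 2: the certificate.* Call step $t$ *tight* if $\Gamma_t<\gamma(t+1)+s$. This is determined by $v_t$, and step 0 is tight. Let $j_t$ be one plus the last tight step before $t$, with $j_0=0$. Define

$$
\mathcal C=\{v_t:\ t<T,\ \ I_t\le\log n_0+\gamma j_t\},\qquad n_0=e^{\beta(dT-\theta+s)}.
$$

*Step 3: its size.* Under $q$, each step multiplies the probability of a path by at most $1-q_0$. Fix a node, and consider its descendants with conditional probability in $((1-q_0)^{i+1},(1-q_0)^i]$. They form an antichain, so there are at most $(1-q_0)^{-i-1}$ of them. Summing over $i$, at most $C/p$ descendants, counting the node itself, have conditional probability at least $p$.

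A node of $\mathcal C$ with $j_t=j\ge1$ lies at or below a node $v_j$ whose step $j-1$ is tight. Its probability conditional on $v_j$ is at least $e^{I_j-\gamma j}/n_0$. Summing over $v_j$, the number of such nodes is at most

$$
Cn_0e^{\gamma j}\sum_{v_0}\mathbb P^q(\Gamma_{j-1}<\gamma j+s\mid v_0)\le Cn_0e^{s}e^{-\gamma j},
$$

by (16) and Markov's inequality. At most $|\mathcal X|n_0$ roots belong to $\mathcal C$. Summing over $j$ gives the size bound in (15).

*Step 4: its accuracy.* Fix any policy and put $M=B/\beta-A$. Split

$$
M_t-M_0=M_t^0+M_t^1,
$$

where $M^0$ sums the increments over tight steps and $M^1$ sums the others. Both are martingales with bounded increments, starting at zero.

Let $\ell=G_\sigma+u_\sigma-V^*-A_\sigma$. Since $\mathbb EA_\sigma=0$, the upper bound for this policy exceeds $V^*$ by exactly $\mathbb E\ell$.

Suppose first that $\sigma<T$. Lemma 4 gives $\ell=dT-I_\sigma/\beta+M_\sigma+O(1)$. Moreover, $I_\sigma>\log n_0+\gamma j_\sigma$ and $M^0_\sigma=M^0_{j_\sigma}$. Hence

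$$
\ell\le\theta+M^1_\sigma+\Big(M^0_{j_\sigma}-\frac\gamma\beta j_\sigma-s+C\Big). \tag{17}
$$

Suppose next that $\sigma=T$. Then $\ell=-\Gamma_T$ exactly. If every step is tight, then $M_T^1=0$ and $\ell\le0$. Otherwise, let $i$ be the last step that is not tight. Then $M_T^1=M^1_{i+1}$ and $\Gamma_T\ge\gamma(i+1)+s$, so

$$
\ell\le M^1_T+\big(-M^1_{i+1}-\gamma(i+1)-s\big).
$$

In all cases,

$$
\ell\le\theta+M^1_\sigma+\sup_t\Big(M^0_t-\frac\gamma\beta t-s+C\Big)^++\sup_t\big(-M^1_t-\gamma t-s\big)^+.
$$

Let $Y$ be any martingale with bounded increments and $Y_0=0$, and let $\kappa>0$. By Hoeffding's lemma, $e^{\alpha(Y_t-\kappa t)}$ is a supermartingale for small $\alpha>0$. The maximal inequality gives

$$
\mathbb P\Big(\sup_t(Y_t-\kappa t)\ge y\Big)\le e^{-\alpha y}.
$$

Each supremum above therefore has expectation at most $Ce^{-s/C}$. Since $\mathbb EM^1_\sigma=0$, this proves (15).

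*Step 5: the lower value bound.* Take $\theta=0$ and an optimal policy. Then $\Gamma_t=0$, every step is tight, $j_t=t$ and $M^1=0$.

Lemma 4 gives $\ell=d(T-\sigma)+O(1)$. Together with (17), this shows that

$$
d(T-\sigma)\le\sup_t\Big(M_t^0-\frac\gamma\beta t-s+C\Big)^+.
$$

Consequently $V^*-\mathcal L_{\mathcal C}\le\mathbb E[T-\sigma]\le Ce^{-s/C}$.

**Conclusion.** For part 1, one direction is (14) together with $\mathcal U_{\mathcal C}\ge V^*$. For the other, use (15) with $s=0$ and $\theta=\max\{0,dT-(\log n)/\beta\}+C'$, where $C'$ is large enough that $|\mathcal C|\le n$.

For part 2, the lower bound follows from (14). For the upper bound, take $\theta=0$ and $s=C\log(C/\varepsilon)$.

For part 3, the stopping criterion forces $\mathcal U_{\mathcal C}(a)\le V^*$ for some $a\ne a^*$. The version of (14) for $\mathcal U_{\mathcal C}(a)$ then gives the lower bound.

For the upper bound, keep all roots. Below each pair $(a,z_1)$, place a certificate with gap at most $\varepsilon/2$ for the belief $b_0^{az_1}$ and horizon $T-1$. In the trajectory tree, use a copy for each $x_0$. By part 2, the total size is at most $C\varepsilon^{-C}e^{R^\star T}$. Both bounds for each first action are now within $\varepsilon/2$ of its optimal value, so the criterion holds. ∎

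### A.4 Corollaries 1 and 2

*Corollary 1.* By (4), $R^\star=\Lambda(\beta)-\beta g$. This expression is nonincreasing in $\beta$, and the solution $\beta$ decreases as $\bar u$ increases. Substituting an optimal policy in (12) gives the entropy bound. This proves part 1.

For part 2, fix any policy and $1\le t\le m$. Given $H_m$ and all the other states, the law of $x_t$ is proportional to

$$
P(x_t\mid x_{t-1},a_{t-1})\,P(z_t\mid x_t)\,P(x_{t+1}\mid x_t,a_t),
$$

with the last factor omitted when $t=m$. By positivity, its entropy is at least some constant $\kappa>0$. The chain rule gives

$$
\operatorname{Ent}(\tau_m\mid x_0)\ge\operatorname{Ent}(H_m)-\log|\mathcal X|+\kappa m.
$$

By (12), $\Lambda$ for the trajectory tree exceeds $\Lambda$ for the history tree by at least $\kappa$. The solution of (4) is therefore strictly larger for the trajectory tree. ∎

*Corollary 2.* Apply Lemma 1 to a certificate $\mathcal B$ that attains $N_T^\uparrow(\varepsilon)$. Since $\mathbb E^{\bar\pi}K_{\sigma(\mathcal B)}\ge T-\mathcal U_{\mathcal B}$,

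$$
\mathbb E\,\mathcal U_{\mathcal C_k}\le V^*+\varepsilon+TN_T^\uparrow(\varepsilon)/k.
$$

This proves the first claim. Applied with accuracy $\varepsilon/2$ and combined with Theorem 3, it also gives the upper bound in the second claim. The lower bound follows from (14) and $|\mathcal C_k|\le kT$. ∎
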